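\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Short Proof of the Optimal Ratio for Online Freeze-tag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{online freeze-tag}, frozen robots appear over time in a continuous metric space. They must be woken by robots that are already awake, and the cost is the time of the last wake-up. Brunner and Wellman proved that $1+\sqrt2$ is the best competitive ratio that a deterministic algorithm can guarantee on all such spaces. Their lower bound rests on a recursive construction of doubly exponential size. We give a short, self-contained proof of their theorem, in which the lower bound comes from a tree with two levels and one doubling inequality. The same argument gives a deterministic lower bound of $1+\sqrt2-n^{-1/6}$ on a weighted tree with at most $n$ vertices, for each $n\ge10$. This answers a question of theirs in the negative.
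\end{abstract}

\section{Introduction}

The freeze-tag problem, introduced by Arkin, Bender, Fekete, Mitchell, and Skutella~\cite{arkin}, asks how quickly one robot can wake a swarm of frozen robots when every robot that has been woken may join the effort. In the online, or \emph{time-dependent}, version, each frozen robot has a release time, and the algorithm knows nothing about it until then.

Hammar, Nilsson, and Persson~\cite{hammar} proved a lower bound of $7/3$ on the competitive ratio of this version. Brunner and Wellman~\cite{bw} then found the exact answer for deterministic algorithms on general continuous spaces, which is $1+\sqrt2$. Their algorithm is easy to analyze, and nearly all of the work goes into the lower bound, of which we know no other proof. They build trees recursively, with $N_{k+1}=N_k^2+1$ vertices, and place a different number of robots on the nodes of each layer. They then track robots trading places at the boundary of a growing ball, and bound the progress of the algorithm layer by layer, with an extremal argument at each step.

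In this paper we replace all of this by $2^k$ frozen robots at mutual distance $1/k$. One robot can wake such a cluster in one unit of time by repeated doubling, the standard cascade of~\cite{arkin}. An online algorithm that hopes to beat $1+\sqrt2$ has less time than that, so at some stage it must do better than doubling. For this it has to bring extra robots to the cluster, and we then release new robots far away.

The outline of the adversary is that of~\cite{bw}, which builds on~\cite{hammar}: a first wave in an unoccupied part of the space, which a single robot could clear by time $2$, and possibly a second wave at time $t$ and distance $t$. The algorithm and its analysis are also from~\cite{bw}. Our contribution is the space and the counting argument of Lemma~\ref{crowd}. No result of the earlier papers is used without proof.

\section{Setup and Results}

\begin{definition}
A metric space $(M,d)$ is \emph{continuous} if any two points $x,y$ are joined by a path of length $d(x,y)$.
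\end{definition}

These are the spaces called strongly connected in~\cite{bw}. A connected weighted graph gives such a space, consisting of all points on its edges with the shortest-path distance.

An instance $\sigma$ is a finite list of robots $r_i=(p_i,t_i)$, with \emph{homes} $p_i\in M$ and release times $0=t_0\le t_1\le\cdots$. As in~\cite{bw}, homes may coincide and may lie inside edges. The robot $r_0$ begins awake. Every other robot $r_i$ stays at $p_i$ until, at some time $t\ge t_i$, it is woken there by an awake robot, its \emph{waker}. Awake robots move at speed at most $1$.

The cost of a schedule is the time of its last wake-up, and $\OPT(\sigma)$ is the least possible cost. The minimum exists, because there are finitely many ways to prescribe who wakes whom in what order, and each is carried out fastest along shortest paths.

An online algorithm $A$ knows $M$ and $p_0$, and learns of $r_i$ at time $t_i$. Throughout, algorithms are deterministic. We write $A(\sigma)$ for the cost of $A$, and call $A$ \emph{$R$-competitive} if $A(\sigma)\le R\cdot\OPT(\sigma)$ for all $\sigma$. Its \emph{competitive ratio} is the infimum of such $R$. Put
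\[
\rho=1+\sqrt2,\qquad\text{so that}\qquad 1+\frac1\rho=\sqrt2\quad\text{and}\quad 2+\frac1\rho=\rho .
\]

\begin{theorem}[Brunner and Wellman]\label{main}
On every continuous metric space, the algorithm of Section~\ref{alg} is $(1+\sqrt2)$-competitive. For every $\eps>0$ there is a continuous metric space on which no algorithm is $(1+\sqrt2-\eps)$-competitive.
\end{theorem}

Our spaces are finite weighted trees, and they are much smaller than the graphs of~\cite{bw}. That paper ends by asking whether one can improve on $1+\sqrt2$ by an amount of order $1/\log n$ on weighted graphs with at most $n$ vertices. One cannot.

\begin{theorem}\label{size}
For every $n\ge10$ there is a weighted tree with at most $n$ vertices on which every algorithm has competitive ratio at least $1+\sqrt2-n^{-1/6}$.
\end{theorem}

Section~\ref{alg} recalls the algorithm and proves the upper bound. Section~\ref{construction} describes the tree and the first wave. Section~\ref{tight} completes the proof of Theorem~\ref{main}, and then derives Theorem~\ref{size} from the same lemmas.

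\section{$(1+\sqrt2)$-Competitive Algorithm}\label{alg}

This section follows~\cite{bw}. Whenever a robot is released, let $L$ be the optimal cost for all the robots released so far. Abandon the current plan, and perform these steps in order.
\begin{enumerate}
\item Bring all awake robots home along shortest paths.
\item Wait until the time is at least $\sqrt2\,L$.
\item Spend $L$ units of time replaying an optimal schedule. A robot that is already awake stays home until that schedule would wake it.
\item Bring all robots home along shortest paths.
\end{enumerate}

\begin{proof}[Proof of the upper bound in Theorem~\ref{main}]
We claim that at any time $t$, every robot is within $t/\rho$ of home. The distance from home can grow only in step 3, which begins with all robots at home. When that step has run for $s\le L$ units, the distance is at most $s$, while $t\ge\sqrt2\,L+s\ge\rho s$. This proves the claim.

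Now let $t$ be the last release time, so that $t\le L=\OPT(\sigma)$. By the claim, step 1 of the last plan ends by time $t+t/\rho=\sqrt2\,t\le\sqrt2\,L$. Hence step 3 starts at time $\sqrt2\,L$, and all robots are awake by time $\rho L$.
\end{proof}

\section{Lower Bound Construction}\label{construction}

Fix an integer $k\ge1$ and let $N=2^k$. The tree $M_k$ has a root $p_0$ with $N+1$ children, attached by edges of length $1-\frac1{2k}$. Each child has $N$ children of its own, attached by edges of length $2$.

The \emph{depth} of a point is its distance from $p_0$, and a \emph{branch} is a component of $M_k\setminus\{p_0\}$. Every branch reaches depth at least $5/2>\rho$. It has exactly $N$ points of depth $1$, which we call its \emph{sites}, and any two of them are at distance $1/k$. Points of depths $x$ and $y$ in different branches are at distance $x+y$. See Figure~\ref{tree}.

\begin{figure}[ht]
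\centering
\begin{tikzpicture}[scale=0.85]
\foreach \x in {-5,0,5}{
  \draw[thick] (0,0) -- (\x,-1.6);
  \fill (\x,-1.6) circle (2pt);
  \foreach \y in {-1.6,0,1.6}{\draw[thick] (\x,-1.6) -- (\x+\y,-4.4);}
}
\fill (0,0) circle (3pt) node[above=2pt] {$p_0$};
\foreach \y in {-0.4,0,0.4}{\fill[red] (-5+\y,-2.3) circle (3pt);}
\node[left] at (-5.6,-2.3) {sites of $B$};
\node[above left] at (-2.5,-0.8) {$1-\frac1{2k}$};
\node[right] at (5.9,-3) {$2$};
\node at (-5,-4.9) {$B$};
\end{tikzpicture}
\caption{The shape of $M_k$, with only some branches and leaves drawn.}\label{tree}
\end{figure}

Fix an algorithm $A$ on $M_k$. We define an instance $\sigma$ with $2N$ robots. At time $0$, place $N$ robots, including $r_0$, at $p_0$. These \emph{starters} can all be woken immediately. Run $A$ until time $1$. Some branch $B$ then contains no starter, since there are $N+1$ branches. At that moment release one robot, a \emph{target}, at each of the $N$ sites of $B$. Every starter is at distance at least $1$ from every target, so $A$ wakes no target before time $2$.

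\begin{lemma}\label{offline}
We have $\OPT(\sigma)=1$. There is also a schedule that wakes all targets by time $2$ and moves only one starter.
\end{lemma}

\begin{proof}
For the first statement, send one starter to each site. For the second, let one starter wake a target at time $1$. In each of $k$ rounds of length $1/k$, let every awake target walk to another site and wake a different frozen target. At time $2$, all $2^k$ targets are awake.
\end{proof}

\section{Tight Lower Bound}\label{tight}

We first show that $A$ can finish $\sigma$ quickly only by crowding into $B$. We then show that a crowd can be punished. In both lemmas, the robots we count may be awake or frozen.

\begin{lemma}\label{crowd}
Let $2=s_0<s_1<\dots<s_k$ be times whose gaps $\delta_j=s_{j+1}-s_j$ are at most $1/k$. If $A(\sigma)<s_k$, then for some $j<k$, at least $N+2$ robots lie in $B$ at depth at least $1-\delta_j$ at time $s_j$.
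\end{lemma}

\begin{proof}
Let $w_j$ be the number of targets woken strictly before time $s_j$. Then $w_0=0$ and $w_k=2^k$. If
\[
w_{j+1}\le 2w_j+1
\]
held for all $j<k$, we would have $w_k\le2^k-1$. So for some $j$, at least $w_j+2$ targets are woken during the interval $I=[s_j,s_{j+1})$.

The sites are $1/k$ apart, so no robot is at two different sites during $I$. Hence these targets have distinct wakers. For the same reason, none of these wakers is one of the $N-w_j$ targets not woken before $s_j$, each of which is at its own site at time $s_j$. Altogether, at least $(w_j+2)+(N-w_j)=N+2$ robots are at a site of $B$ at some moment of $I$. At time $s_j$, each of them is at distance less than $\delta_j\le1$ from such a site. It therefore lies in $B$, at depth at least $1-\delta_j$.
\end{proof}

\begin{lemma}\label{punish}
Let $2\le t\le\rho$ and $0\le h\le1$. Suppose that when $A$ runs on $\sigma$, at least $N+2$ robots lie in $B$ at depth at least $h$ at time $t$. Then the competitive ratio of $A$ is at least $2+h/t$.
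\end{lemma}

\begin{proof}
Extend $\sigma$ to $\sigma'$ by releasing $N-1$ new robots at time $t$. Put them at depth $t$, in distinct branches other than $B$. Then $\OPT(\sigma')=t$: one starter deals with the targets as in Lemma~\ref{offline}, while the other $N-1$ walk straight to the new robots. It remains to show that $A(\sigma')\ge2t+h$.

The new robots are $2t$ apart. If some robot takes part in two of their wake-ups, as the waker or as the one woken, then the later wake-up occurs at time at least $3t\ge2t+h$.

Otherwise their wakers are $N-1$ distinct robots of $\sigma$. Since $A$ is online, these robots have the same positions at time $t$ as in the run on $\sigma$. As $(N-1)+(N+2)>2N$, one of them is then in $B$ at depth at least $h$. It is at distance at least $h+t$ from every new robot, so it arrives no earlier than time $2t+h$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}]
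Take $k\ge1/\eps$, and let $A$ be any algorithm on $M_k$. If $A(\sigma)\ge\rho$, its ratio is at least $\rho$, because $\OPT(\sigma)=1$. Otherwise, cut $[2,\rho]$ into $k$ equal intervals, each shorter than $1/k$. By Lemma~\ref{crowd}, the hypothesis of Lemma~\ref{punish} holds for some $t\in[2,\rho]$ with $h=1-1/k$. The ratio of $A$ is then at least
\[
2+\frac{1-1/k}{\rho}=\rho-\frac1{k\rho}>\rho-\eps.\qedhere
\]
\end{proof}

\begin{remark}
Gluing all the trees $M_k$ at their roots does not affect the argument for any one of them. This gives a single continuous space on which no algorithm has ratio below $1+\sqrt2$.
\end{remark}

Theorem~\ref{main} is now proved. For Theorem~\ref{size}, we only need to let the intervals shrink as they approach $\rho$.

\begin{proof}[Proof of Theorem~\ref{size}]
The tree $M_k$ has $(N+1)^2+1$ vertices, which is $10$ when $k=1$. Take the largest $k$ for which this number is at most $n$. Then $n<(2N+1)^2+1<64N^2$. Define
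\[
s_0=2,\qquad \delta_j=\min\Bigl\{\frac1k,\ 1-\frac{s_j}{\rho}\Bigr\},\qquad s_{j+1}=s_j+\delta_j\qquad(0\le j<k).
\]
The quantity $\rho-s_j$ starts below $1/2$, decreases, and stays positive. So fewer than $k/2$ of the $k$ steps have $\delta_j=1/k$. Every other step multiplies $\rho-s_j$ by $1-1/\rho=2-\sqrt2<2^{-2/3}$. Therefore
\[
\rho-s_k<\tfrac12\cdot2^{-k/3}=(64N^2)^{-1/6}<n^{-1/6}.
\]
If $A(\sigma)\ge s_k$, the ratio of $A$ is at least $s_k$, and we are done. Otherwise, Lemmas~\ref{crowd} and~\ref{punish} show that for some $j$ the ratio is at least $2+(1-\delta_j)/s_j\ge2+1/\rho=\rho$.
\end{proof}

Our finite trees approach the bound $1+\sqrt2$, and the space in the remark, which attains it, is infinite. Is there a finite weighted graph on which no algorithm has a smaller ratio?

\begin{thebibliography}{9}

\bibitem{arkin}
E.~M. Arkin, M.~A. Bender, S.~P. Fekete, J.~S.~B. Mitchell, and M.~Skutella.
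The freeze-tag problem: how to wake up a swarm of robots.
\emph{Algorithmica}, 46(2):193--221, 2006.

\bibitem{bw}
J.~Brunner and J.~Wellman.
An optimal algorithm for online freeze-tag.
In \emph{10th International Conference on Fun with Algorithms (FUN 2021)}, LIPIcs 157, pages 8:1--8:11, 2020.
Our descriptions of this paper refer to arXiv:1902.01609, February 2019.

\bibitem{hammar}
M.~Hammar, B.~J. Nilsson, and M.~Persson.
The online freeze-tag problem.
In \emph{LATIN 2006: Theoretical Informatics}, LNCS 3887, pages 569--579. Springer, 2006.

\end{thebibliography}

\end{document}
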